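\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Sp}[1]{\mathbf{#1}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{opt}[theorem]{Optimization problem}
\newtheorem{result}[theorem]{Result}

\title{A linear drift condition alone gives light tails and convergence of all moments in stochastic reaction networks with generic rate constants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}

The moment bounds of Gupta, Briat and Khammash for stochastic reaction networks rest on two inequalities for a weighted molecule count: its drift must be linearly negative, and its diffusivity must be at most quadratic. Even then, only finitely many moments are controlled in general. We show that the second inequality is needed only on a Lebesgue-null set of rate constants. Fix any network, any kinetics and an irreducible state space. For almost all rate constants, if a positively weighted count has drift below a negative constant outside a finite set, then the stationary distribution has an exponential moment and every moment converges exponentially fast. For mass-action and similar kinetics, non-positive drift suffices, and the count may be replaced by a maximum of linear forms whose drift conditions hold on overlapping cones. Convergence is then stretched exponential. We also bound the probability of a small tail exponent when the rate constants are random, and give a linear program that certifies light tails for mass-action networks of any molecularity. Examples show that the null set cannot be removed and that the theorem fails for bounded perturbations of linear functions.

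\section*{Author Summary}

A common way to prove that a stochastic reaction network is stable is to find a weighted total of its molecules that decreases on average whenever it is large. This does not exclude large fluctuations, because fast reactions that raise and lower the total may cancel in the average. Existing criteria therefore place a second restriction on the fast reactions. We prove that cancellation can only do harm when the rate constants are finely tuned. For almost all rate constants, the condition on the average already makes large populations exponentially unlikely.

\section*{Introduction}

Reaction networks with small populations are usually modeled as continuous-time Markov chains on an infinite lattice. Before estimating stationary moments of such a model, or closing its moment equations, one needs to know that these moments exist and that the dynamics converges to them. Simulation cannot settle either question.

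Gupta, Briat and Khammash \cite{GBK} gave a criterion that can be checked on large networks. Let $\lambda_k$ and $\zeta_k$ be the propensity and stoichiometric vector of reaction $k$. Their Condition \textbf{DD} asks for a positive vector $v$ and constants $c_1,\dots,c_4>0$, $c_5\ge0$ such that, at all states $x$,
\begin{align}
\sum_k\lambda_k(x)\ip{v}{\zeta_k}&\le c_1-c_2\ip{v}{x},\tag{DD1}\\
\sum_k\lambda_k(x)\ip{v}{\zeta_k}^2&\le c_3+c_4\ip{v}{x}+c_5\ip{v}{x}^2.\tag{DD2}
\end{align}
Put $r_{\max}=1+2c_2/c_5$, with $r_{\max}=\infty$ if $c_5=0$. Their main theorem bounds the moments of integer order $r<r_{\max}$ uniformly in time. They deduce convergence of moments for $r<r_{\max}-1$, and light tails when $c_5=0$. Inequality \textbf{DD2} typically fails once a trimolecular reaction changes $\ip{v}{x}$, and they raise the possibility of extending it.

Related work also restricts the fast reactions or the network. The moment bounds of Engblom \cite{Engblom} and Rathinam \cite{Rathinam} limit either the growth of the superlinear propensities or the direction in which these reactions act. Engblom shows that a driftless cubic network can have an exploding second moment. For first-order networks, Xu \cite{Xu} gives structural conditions for exponential ergodicity, and Wu, Kang and Jia \cite{WKJ} obtain exponential moments in the stable case. Cappelletti and Howells \cite{CH} extend the linear programming approach to networks with bounded species. They require each reaction that is neither of bounded rate nor part of an asymptotically linear drift not to increase a linear function. Weakly reversible mass-action networks were recently shown to be positive recurrent for all rate constants \cite{CC,Peng}. We make no reversibility assumption.

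The closest precedent for the phenomenon studied here is one-dimensional. Wiuf and Xu \cite{WX} and Xu, Hansen and Wiuf \cite{XHW} classify stationary tails in that case, and power laws arise when leading coefficients cancel. With several species, the weights $v$ can depend on the rate constants, and different reactions can dominate in infinitely many regimes. It is then not evident that cancellation is rare.

We prove that it is rare in every dimension and for arbitrary kinetics. On an irreducible state space and for almost all rate constants, Theorem~\ref{th:main} removes \textbf{DD2}, weakens \textbf{DD1}, and yields light tails and convergence of all moments. Theorem~\ref{th:random} is a quantitative version. Excluding a null set is unavoidable, since at tuned rates \textbf{DD1} can hold while every moment of order above one is infinite (Result~\ref{res:tuned}).

Several tools come from elsewhere. The genericity argument, which varies one rate constant at a time, is modeled on the isolating lemma of Mulmuley, Vazirani and Vazirani \cite{MVV} and its continuous form due to Beier and V\"ocking \cite{BV}. Exponentiating a Lyapunov function is classical \cite{Hajek}, as is the use of piecewise linear ones in queueing \cite{DM,BGT}. Cappelletti and Cuniberti \cite{CC} use a sum of exponentials over finitely many directions, a correction for the preparatory reactions still needed, and Dickson's lemma. Our treatment of non-positive drift uses a simpler construction of that type.

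\medskip
\textbf{Reaction networks.} There are $d$ species and $K$ reactions. Reaction $k$ changes the state by $\zeta_k\in\mathbb Z^d$ and has propensity
\[
\lambda_k(x)=\kappa_kh_k(x).
\]
The \emph{kinetics} $h_1,\dots,h_K$ are fixed nonnegative functions, and $\kappa\in(0,\infty)^K$ is the vector of \emph{rate constants}. Reaction $k$ is \emph{enabled} at $x$ if $h_k(x)>0$. Under mass-action kinetics with reactant vector $y_k\in\N_0^d$,
\[
h_k(x)=x^{\underline{y_k}}:=\prod_ix_i(x_i-1)\cdots(x_i-y_{k,i}+1).
\]
Write $|x|=\sum_i|x_i|$. We call the kinetics \emph{regular} if there are $y_k\in\N_0^d$ and $C,\nu>0$ such that $h_k(x)=0$ unless $x\ge y_k$, and
\[
C^{-1}(1+|x|)^{-\nu}\le h_k(x)\le C(1+|x|)^{\nu}\qquad\text{when }x\ge y_k .
\]
Mass-action, Michaelis--Menten and Hill kinetics are regular. We assume regularity only where we say so.

\medskip
\textbf{Stochastic models.} Throughout, the state space $\cS\subset\N_0^d$ is infinite, closed under the enabled reactions, and irreducible. These properties do not depend on $\kappa$. The process $X(t)$ is the minimal Markov chain on $\cS$ with generator
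\[
\A f(x)=\sum_k\lambda_k(x)\bigl(f(x+\zeta_k)-f(x)\bigr),
\]
and $p_x(t,y)=\Prob_x(X(t)=y)$. It is \emph{ergodic} if it is non-explosive and positive recurrent. Its stationary distribution is then denoted by $\pi$, and $\pi(f)=\sum_yf(y)\pi(y)$. The phrase ``for large $x$'' means for all but finitely many $x\in\cS$.

\section*{Results}

\subsection*{Preliminaries}

For $\alpha\in(0,1]$, we say that the network has the light-tail property \textbf{LT}$(\alpha)$ if it is ergodic and there are $\gamma,c>0$ and finite constants $C(x)$ such that
\begin{equation}\label{eq:LT}
\sum_ye^{\gamma|y|}\pi(y)<\infty,\qquad
\sum_ye^{\gamma|y|}\,|p_x(t,y)-\pi(y)|\le C(x)\,e^{-ct^\alpha}
\end{equation}
for all $x\in\cS$ and $t\ge0$. In that case $\sup_t\E_xe^{\gamma|X(t)|}<\infty$. Moreover, every mixed moment of every order is bounded in time and converges to its stationary value with error $O(e^{-ct^\alpha})$.

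For $v\in\R^d$ define the \emph{gain}, \emph{loss} and \emph{drift} of $\ip{v}{x}$ by
\[
G_v(x)=\sum_k\lambda_k(x)\ip{v}{\zeta_k}^+,\qquad
L_v(x)=\sum_k\lambda_k(x)\ip{v}{\zeta_k}^-,\qquad D_v=G_v-L_v,
\]
where $w^\pm=\max(\pm w,0)$. Our two hypotheses involve only the drift.

\begin{condition}[Strict drift, \textbf{SD}]
There are a positive vector $v$ and $c>0$ such that $D_v(x)\le-c$ for large $x$.
\end{condition}

\begin{condition}[Non-positive drift, \textbf{ND}]
There are $v_1,\dots,v_m\in\R^d$, $a>0$ and $\delta\in(0,1)$ with the following properties. The function $V(x)=\max_j\ip{v_j}{x}$ satisfies $V(x)\ge a|x|$ for large $x$. For each $j$, we have $D_{v_j}(x)\le0$ for large $x$ in
\[
R_j=\{x\in\cS:\ip{v_j}{x}\ge(1-\delta)V(x)\}.
\]
\end{condition}

Clearly \textbf{DD1} implies \textbf{SD}, and \textbf{SD} implies \textbf{ND} with $m=1$, $v_1=v$ and $R_1=\cS$. We use this identification to treat both conditions with the same notation. The vectors in \textbf{ND} may have negative entries.

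We say that either condition holds \emph{with margin} $\rho>0$ if, in addition,
\begin{equation}\label{eq:margin}
e^\rho G_{v_j}(x)\le L_{v_j}(x)\qquad\text{for each $j$ and large }x\in R_j.
\end{equation}
A margin keeps gain and loss from nearly cancelling. It does not follow from \textbf{DD1}, because both terms may be of much higher order than their difference. The central step of this paper is to show that for almost all $\kappa$ a margin is available, possibly after changing the vectors.

\subsection*{General Results}

The proofs of the results in this section are in Supplementary Material \textbf{S1}, which follows the Discussion.

\medskip
\textbf{Light tails and moment convergence.} The following is our main result.

\begin{theorem}[Generic light tails]\label{th:main}
Fix the reactions, the kinetics and $\cS$. There is a Lebesgue-null set $\mathcal E\subset(0,\infty)^K$ such that the following hold for every $\kappa\notin\mathcal E$.
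\begin{enumerate}
\item[(a)] Condition \textbf{SD} implies \textbf{LT}$(1)$. In particular, \textbf{DD1} alone implies \textbf{LT}$(1)$.
\item[(b)] If the kinetics is regular, Condition \textbf{ND} implies \textbf{LT}$(\alpha)$ for some $\alpha\in(0,1]$.
\end{enumerate}
\end{theorem}

The vectors in either condition may depend on $\kappa$ in any way. Part (a) puts no growth restriction on the propensities. In part (b) the drift may vanish at infinitely many states, so positive recurrence is itself part of what is gained.

\medskip
\textbf{The tail exponent.} When a margin is known, no rate constants need to be excluded and the exponent is explicit.

\begin{theorem}[Exponent from a margin]\label{th:margin}
Let $\kappa$ be arbitrary. Suppose that \textbf{SD} holds with margin $\rho$, or that the kinetics is regular and \textbf{ND} holds with margin $\rho$. Let $J\ge\max_{j,k}|\ip{v_j}{\zeta_k}|$. Then the network is ergodic. For every $0<\gamma<\rho/J$, the estimates \eqref{eq:LT} hold with $e^{\gamma V(y)}$ in place of $e^{\gamma|y|}$, for some $\alpha\in(0,1]$. Under \textbf{SD} one can take $\alpha=1$.
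\end{theorem}

The next result shows that the exponent is seldom small. For $J>0$ let
\[
\cV_J=\{v\in\R^d:\ v_i\ge1\text{ for all }i,\ \ |\ip{v}{\zeta_k}|\le J\text{ for all }k\}.
\]

\begin{theorem}[Random rate constants]\label{th:random}
Let $\log\kappa_1,\dots,\log\kappa_K$ be independent, with densities bounded by $\phi$. Fix $J,\gamma>0$. Outside an event of probability at most $K\phi J\gamma$, the following holds: if \textbf{SD} is satisfied by some $v\in\cV_J$, then \textbf{LT}$(1)$ holds with exponent $\gamma$.
\end{theorem}

The bound does not involve the number of species, the molecularity or the kinetics. Its linear dependence on $K$ is optimal (Result~\ref{res:rates}).

\medskip
\textbf{Exceptional rate constants.} For $\kappa\in\mathcal E$ one can still use Condition \textbf{DD}. We record that a standard argument closes the gap in \cite{GBK} between the moments that are bounded and those that converge.

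\begin{proposition}\label{pr:DD}
Let $\kappa$ be arbitrary and assume \textbf{DD1} and \textbf{DD2}. Then the network is ergodic. For every real $0<r<r_{\max}$, the estimates \eqref{eq:LT} hold with $\alpha=1$ and with $1+|y|^r$ in place of $e^{\gamma|y|}$.
\end{proposition}

\section*{Methods}

We now turn to given rate constants. We first describe a linear program that produces a margin. We then treat several networks from applications, and finish with examples that delimit the theorems.

\subsection*{Results for mass-action networks of any molecularity}

\textbf{Computational results.} Assume mass-action kinetics. Grouping the reactions by reactant vector gives
\[
D_v(x)=\sum_ya_y(v)\,x^{\underline y},\qquad a_y(v)=\sum_{k:\,y_k=y}\kappa_k\ip{v}{\zeta_k}.
\]
Let $e_1,\dots,e_d$ be the unit vectors. For each species choose an integer $n_i\ge1$, the order of the reactions that are meant to keep it under control. Let $\cY$ be the set of reactant vectors that are not of the form $ne_i$ with $0\le n\le n_i$.

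\begin{opt}\label{op:LP}
Maximize $\sum_{y\in\cY}z_y$ over $(v,z)$ subject to
\[
v_i\ge1,\quad a_{n_ie_i}(v)\le-1\quad(1\le i\le d),\qquad
a_y(v)\le-z_y,\quad 0\le z_y\le1\quad(y\in\cY).
\]
Accept a maximizer if $\ip{v}{\zeta_k}=0$ for every $k$ with $y_k\in\cY$ and $z_{y_k}=0$.
\end{opt}

This linear program has at most $d+K$ variables and $2d+3K$ constraints.

\begin{proposition}\label{pr:LP}
\begin{enumerate}
\item[(a)] For every $\kappa$, an accepted maximizer satisfies \textbf{SD} with a margin, and so \textbf{LT}$(1)$ holds.
\item[(b)] For almost every $\kappa$ at which the program is feasible, every maximizer is accepted.
\end{enumerate}
\end{proposition}

The proof is in \textbf{S1}. For bimolecular networks, \cite{GBK} writes $D_v(x)=x^\intercal M(v)x+x^\intercal Av+b^\intercal v$. The most general linear test given there is $Av<0$ and $M(v)\le0$ entrywise, and it controls finitely many moments. In our notation,
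\[
M_{ii}=a_{2e_i},\qquad 2M_{ij}=a_{e_i+e_j}\ \ (i\ne j),\qquad (Av)_i=a_{e_i}-a_{2e_i}.
\]
So whenever that test succeeds, Problem~\ref{op:LP} is feasible with all $n_i=1$, after scaling $v$. For almost all such rate constants it certifies all moments and light tails.

\subsection*{Lotka--Volterra and Schl\"ogl models}

The open Lotka--Volterra network on $\N_0^d$ has reactions $\emptyset\to\Sp S_i$, $\Sp S_i\xrightarrow{\beta_i}2\Sp S_i$ and $\Sp S_i\xrightarrow{\delta_i}\emptyset$, together with any set of competition reactions $\Sp S_i+\Sp S_j\to\Sp S_j$. The Schl\"ogl network is $\emptyset\rightleftharpoons\Sp S$, $2\Sp S\rightleftharpoons3\Sp S$. The analysis in \cite{GBK} controls finitely many moments of the first and only the mean of the second.

\begin{result}
The Lotka--Volterra network has \textbf{LT}$(1)$ if each species $i$ competes with itself or has $\beta_i<\delta_i$. The Schl\"ogl network has \textbf{LT}$(1)$ for all rate constants.
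\end{result}

In the first network take $n_i=2$ for the self-competing species and $n_i=1$ for the others. In the second take $n_1=3$. In both cases a large multiple of $(1,\dots,1)$ is feasible with all $z_y=1$, and is therefore accepted. The Schl\"ogl network also falls under the one-dimensional theory of \cite{WX}.

\subsection*{Substrates sharing an enzyme}

Let $N\ge1$ enzyme molecules, free or bound, degrade $n$ substrates:
\[
\emptyset\xrightarrow{k_i}\Sp S_i,\qquad
\Sp S_i+\Sp E\xrightarrow{b_i}\Sp C_i,\qquad
\Sp C_i\xrightarrow{u_i}\Sp S_i+\Sp E,\qquad
\Sp C_i\xrightarrow{\mu_i}\Sp E .
\]
All propensities are bounded on the infinite set of states with no free enzyme. Hence \textbf{DD1} fails for every $v$.

\begin{result}
This mass-action network has \textbf{LT}$(1)$ if $\sum_ik_i/\mu_i<N$. Otherwise it is not ergodic.
\end{result}

Give $\Sp S_i$, $\Sp E$ and $\Sp C_i$ the weights $1/\mu_i$, $1$ and $1+(1-\epsilon)/\mu_i$. Then
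\[
G_v\le\sum_ik_i/\mu_i+\epsilon N\max_iu_i/\mu_i .
\]
For large $x$ we have $L_v\ge(1-\epsilon)N$. This loss comes from degradation if no enzyme is free, and from binding otherwise. For small $\epsilon>0$ we obtain \textbf{SD} with a margin.

Conversely, suppose the network is ergodic. At each return to the initial state, $\emptyset\to\Sp S_i$ and $\Sp C_i\to\Sp E$ have fired equally often. By the ergodic theorem, $k_i/\mu_i$ is the stationary mean of $\Sp C_i$. These means sum to less than $N$. Thus \textbf{SD} attains the usual queueing threshold.

\subsection*{Sequestration}

Consider the mass-action network on $\N_0^2$
\[
\emptyset\xrightarrow{\kappa_1}\Sp S_1,\qquad\emptyset\xrightarrow{\kappa_2}\Sp S_2,\qquad
\Sp S_1+\Sp S_2\xrightarrow{\kappa_3}\emptyset,\qquad\Sp S_1\xrightarrow{\kappa_4}\emptyset .
\]
Every positive $v$ has positive drift when $x_1=0$, so even \textbf{SD} fails.

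\begin{result}
This network has \textbf{LT}$(\alpha)$ for some $\alpha$ if $\kappa_2<\kappa_1$. Otherwise it is not ergodic.
\end{result}

Choose $b\in(\kappa_2/\kappa_1,1)$, $v_1=(1,0)$, $v_2=(-b,1)$ and $\delta=1/2$. Then $V\ge|x|/3$, and $x_j\ge|x|/6$ on $R_j$. We have
\[
G_{v_1}=\kappa_1,\quad L_{v_1}\ge\kappa_4x_1,\quad
G_{v_2}=\kappa_2+b\kappa_4x_1,\quad L_{v_2}=b\kappa_1+(1-b)\kappa_3x_1x_2 .
\]
So \textbf{ND} holds with margin $\log(b\kappa_1/\kappa_2)$. Conversely, if the network is ergodic, counting firings as above gives $\kappa_1-\kappa_2=\kappa_4\pi(x_1)>0$.

\subsection*{Tuned rate constants}

The results in the rest of this section are proved in \textbf{S1}.

\begin{result}\label{res:tuned}
\begin{enumerate}
\item[(a)] The mass-action network
\[
\emptyset\rightleftharpoons\Sp S,\qquad\emptyset\rightleftharpoons\Sp E,\qquad
2\Sp E+\Sp S\leftarrow2\Sp E+2\Sp S\to2\Sp E+3\Sp S
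\]
with all rate constants equal to $1$ satisfies \textbf{DD1}, but $\pi(|x|^r)=\infty$ for every $r>1$.
\item[(b)] Consider the mass-action network $\emptyset\xrightarrow{\kappa_1}\Sp S$, $\Sp S\xrightarrow{\kappa_2}\emptyset$, $2\Sp S\xrightarrow{\kappa_3}3\Sp S$, $2\Sp S\xrightarrow{\kappa_4}\Sp S$. If $\kappa_3<\kappa_4$, then $v=1$ has every margin below $\log(\kappa_4/\kappa_3)$, and $\pi(e^{\gamma x})=\infty$ for $\gamma>\log(\kappa_4/\kappa_3)$. If $\kappa_3=\kappa_4$, then \textbf{DD} holds with $r_{\max}=1+\kappa_2/\kappa_3$, and $\pi(x^{r_{\max}})=\infty$.
\end{enumerate}
\end{result}

Part (a) shows that $\mathcal E$ cannot be omitted from Theorem~\ref{th:main}. Part (b) shows that the thresholds in Theorem~\ref{th:margin} and Proposition~\ref{pr:DD} are sharp.

\subsection*{A chemical fair coin}

One might expect Theorem~\ref{th:main} to hold for arbitrary Lyapunov functions. It does not, because a network can produce exact cancellation without tuning. We use von Neumann's method \cite{vN} of obtaining a fair outcome from two tosses of a biased coin. Take $\emptyset\rightleftharpoons\Sp S$ and the following eight reactions, \emph{with $2\Sp S$ added to both sides of each}:
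\[
\begin{array}{ll}
\Sp C\to\Sp H,&\Sp C\to\Sp T,\\
\Sp P_0+\Sp H\to\Sp P_H+\Sp C,&\Sp P_0+\Sp T\to\Sp P_T+\Sp C,\\
\Sp P_H+\Sp H\to\Sp P_0+\Sp C,&\Sp P_T+\Sp T\to\Sp P_0+\Sp C,\\
\Sp P_H+\Sp T\to\Sp P_0+\Sp C+\Sp S,\qquad&\Sp P_T+\Sp H\to\Sp P_0+\Sp C-\Sp S .
\end{array}
\]
The kinetics is mass-action. A state consists of any number of molecules of $\Sp S$, one molecule among $\Sp C,\Sp H,\Sp T$, and one among $\Sp P_0,\Sp P_H,\Sp P_T$.

\begin{result}\label{res:coin}
For every choice of rate constants there is a function $W$ with $\bigl|W(x)-|x|\bigr|\le1$ and $\A W\le c_1-c_2W$ for some $c_1,c_2>0$. Condition \textbf{ND} would also hold if $\delta=0$ were allowed. Nevertheless, for every choice of rate constants, some stationary moment is infinite.
\end{result}

So neither the linearity in \textbf{SD} nor the overlap of the regions in \textbf{ND} can simply be dropped.

\subsection*{Slow convergence and small exponents}

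\begin{result}\label{res:rates}
\begin{enumerate}
\item[(a)] Consider the mass-action network
\[
\Sp P_0\to\Sp P_1\to\Sp P_2\to\Sp P_0,\qquad\Sp P_1+\Sp S\to\Sp P_0+\Sp S,\qquad\Sp P_2\rightleftharpoons\Sp P_2+\Sp S,
\]
with one molecule among $\Sp P_0,\Sp P_1,\Sp P_2$. For all rate constants it satisfies \textbf{ND} with a margin, but not \textbf{LT}$(1)$.
\item[(b)] For each even $K$ there is an instance of Theorem~\ref{th:random}, with non-regular kinetics allowed and $d=\phi=J=1$, in which \textbf{SD} holds almost surely and $\pi(e^{4x/K})=\infty$ with probability greater than $1/3$.
\end{enumerate}
\end{result}

\section*{Discussion}

Suppose that a positively weighted count has drift below a negative constant at all large states. We have shown that heavy tails then require fine tuning of the rate constants. So a successful check of \textbf{DD1} already implies, for almost all rate constants, the existence of the moment generating function near zero and the convergence of all moments. These are the assumptions that moment closure methods commonly rely on.

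There are three limitations. First, genericity refers to varying all rate constants independently. A model that sets two of them equal lies in a null set, and should be examined with Theorem~\ref{th:margin} or Problem~\ref{op:LP}. Second, our conditions are only sufficient, and we give no general algorithm for finding the vectors in \textbf{ND} when $m>1$. Third, we quantify the tail exponent $\gamma$, but not the constants $c$ and $C(x)$ in \eqref{eq:LT}.

\section*{Supplementary Material S1: Proofs}

\subsection*{Margins are generic}

Let $R\subset\cS$, let $\cV\subset\R^d$ be a countable union of compact sets, and let $\rho\ge0$. Define $U_\rho(\cV,R)$ to be the set of $\kappa$ for which some $v\in\cV$ satisfies $e^\rho G_v(x)\le L_v(x)$ for large $x\in R$. These sets decrease as $\rho$ increases.

\begin{lemma}\label{lem:iso}
The sets $U_\rho=U_\rho(\cV,R)$ are Borel. If the variables $\xi_k=\log\kappa_k$ are independent with densities bounded by $\phi$, then
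\[
\Prob(\kappa\in U_0\setminus U_\rho)\le K\phi\rho .
\]
Consequently $\mathcal N(\cV,R):=U_0\setminus\bigcup_{\rho>0}U_\rho$ is Lebesgue-null.
\end{lemma}

\begin{proof}
Put $\epsilon=\rho/2$ and $w_k=\ip{v}{\zeta_k}$. For $0\le n\le K$, let $A_n$ be the set of $\xi\in\R^K$ for which some $v\in\cV$ satisfies
\begin{equation}\label{eq:hybrid}
\sum_{k\le n}h_k(x)\bigl(e^{\xi_k+\epsilon}w_k^+-e^{\xi_k-\epsilon}w_k^-\bigr)
+\sum_{k>n}h_k(x)e^{\xi_k}w_k\le0
\end{equation}
for large $x\in R$. In logarithmic coordinates, $A_0=U_0$ and $A_K=U_\rho$.

The left side of \eqref{eq:hybrid} is continuous in $(\xi,v)$. If $v$ is restricted to a compact set and the finite set of excluded states is prescribed, the resulting set of $\xi$ is closed. Each $A_n$ is a countable union of such sets, so it is Borel.

Fix $n\ge1$ and all coordinates of $\xi$ except $\xi_n$. Consider \eqref{eq:hybrid} with its $n$-th term replaced by $h_n(x)e^tw_n$. Let $I^+$ be the set of $t\in\R$ for which some $v\in\cV$ with $w_n\ge0$ satisfies this inequality for large $x\in R$. Define $I^-$ in the same way with $w_n\le0$. Since $h_n\ge0$, the set $I^+$ is closed under decreasing $t$, and $I^-$ is closed under increasing $t$. Moreover,
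\begin{align*}
\xi\in A_{n-1}&\iff\xi_n\in I^+\ \text{ or }\ \xi_n\in I^-,\\
\xi\in A_n&\iff\xi_n+\epsilon\in I^+\ \text{ or }\ \xi_n-\epsilon\in I^-.
\end{align*}
If $\xi\in A_{n-1}\setminus A_n$, then $\xi_n$ therefore lies in $[\sup I^+-\epsilon,\sup I^+]$ or in $[\inf I^-,\inf I^-+\epsilon]$. Here an interval with infinite endpoints is read as empty. Neither interval depends on $\xi_n$. By Fubini's theorem,
\[
\Prob(\xi\in A_{n-1}\setminus A_n)\le2\phi\epsilon=\phi\rho .
\]
Summing over $n$ gives the bound. For the last assertion, take the $\xi_k$ standard normal and let $\rho\to0$.
\end{proof}

\subsection*{From a Lyapunov function to convergence}

We use the following form of Foster's criterion \cite[Theorems 2.1 and 4.2]{MT}. If $W\ge0$ has finite sublevel sets and $\A W\le-f$ outside a finite set, where $\inf f>0$, then the irreducible chain is ergodic and $\pi(f)<\infty$. The next lemma belongs to the theory of subgeometric drift conditions \cite{DFG}. We include a direct proof.

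\begin{lemma}\label{lem:FL}
Let $M\ge0$, $\psi(u)=u/(1+\log u)^M$ and $\alpha=1/(1+M)$. Suppose that $W\ge1$ has finite sublevel sets and that $\A W\le-c\psi(W)$ for large $x$, with $c>0$. Then the chain is ergodic. For every $\theta\in(0,1)$ we have $\pi(W^\theta)<\infty$, and there is $c_\theta>0$ such that
\[
\sum_yW(y)^\theta\,|p_x(t,y)-\pi(y)|\le C_\theta(x)\,e^{-c_\theta t^\alpha}.
\]
\end{lemma}

\begin{proof}
Foster's criterion gives ergodicity and $\pi(\psi(W))<\infty$. Hence $\pi(W^\theta)<\infty$ for all $\theta<1$.

\emph{A Lyapunov function for two copies.} Let $Z$ consist of two independent copies of the chain, with generator $\tilde\A$. Let $\tau$ be its hitting time of the diagonal $\Delta$, and put $\tilde W(x,x')=W(x)+W(x')$. Since $\psi(u)+\psi(u')\ge\psi(u+u')$, we have $\tilde\A\tilde W\le b-c\psi(\tilde W)$ for a constant $b$. Therefore
\[
\tilde\A\tilde W\le-\tfrac c2\psi(\tilde W)\quad\text{outside a finite set }F .
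\]
Let $n(z)$ be the least number of jumps leading from $z$ to $\Delta$. Enlarge $F$, keeping it finite, so that it contains a shortest path to $\Delta$ from each of its points. Put $g(z)=\eta^{n(z)}1_F(z)$ with $\eta\in(0,1)$. Outside $F$ we have $\tilde\A g\ge0$. On $F\setminus\Delta$,
\[
\tilde\A g(z)\ge\lambda_*\eta^{n(z)-1}-\lambda^*\eta^{n(z)},
\]
where $\lambda_*$ is the least positive jump rate and $\lambda^*$ is the largest total rate on $F$. Fix $\eta$ so small that the right side is positive.

For large $B$, the function $H=\tilde W+B(1-g)$ then satisfies $\tilde\A H\le-\frac c2\psi(\tilde W)$ everywhere outside $\Delta$. Since $\tilde W\le H\le(1+B)\tilde W$, there is $c'>0$ with $\tilde\A H\le-c'\psi(H)$ outside $\Delta$.

\emph{The coupling time.} For $s>0$, let $\sigma$ be the first time at which $H(Z)>e^s$. Before $\sigma$ the process stays in a finite set. By Dynkin's formula, both $H(Z(t))$ and $e^{c't/(1+s)^M}H(Z(t))$ are supermartingales when stopped at $\tau\wedge\sigma$. Thus
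\[
\Prob_z(\tau>t)\le\Prob_z(\sigma<\tau)+\Prob_z(\tau\wedge\sigma>t)
\le H(z)\bigl(e^{-s}+e^{-c't/(1+s)^M}\bigr).
\]
For $t\ge1$ take $s=t^\alpha$. This gives $\Prob_z(\tau>t)\le2H(z)e^{-c''t^\alpha}$ with $c''>0$.

\emph{Convergence.} Write $d_t(y)=|p_x(t,y)-\pi(y)|$. Start the second copy from $\pi$, and bound a probability by its square root. The coupling inequality and $\pi(W^{1/2})<\infty$ give
\[
\sum_yd_t(y)\le2\sum_{x'}\pi(x')\,\Prob_{(x,x')}(\tau>t)^{1/2}\le C(x)e^{-c''t^\alpha/2}.
\]
After increasing $C(x)$, the resulting bound also holds for $t<1$. Stationarity gives $\pi(x)p_x(t,y)\le\pi(y)$, so $d_t(y)\le\pi(y)/\pi(x)$. For $\theta<\theta'<1$, H\"older's inequality now yields
\[
\sum_yW(y)^\theta d_t(y)\le\Bigl(\frac{\pi(W^{\theta'})}{\pi(x)}\Bigr)^{\theta/\theta'}
\Bigl(\sum_yd_t(y)\Bigr)^{1-\theta/\theta'}.\qedhere
\]
\end{proof}

\subsection*{Proof of Theorem~\ref{th:margin}}

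Fix $0<\gamma<\rho/J$ and write $V_j(x)=\ip{v_j}{x}$. By convexity, for $|w|\le J$,
\[
e^{\gamma w}-1\le\frac{1-e^{-\gamma J}}{J}\bigl(e^{\gamma J}w^+-w^-\bigr).
\]
Put $\beta=(1-e^{-\gamma J})(1-e^{\gamma J-\rho})/J>0$. Summing over the reactions and using \eqref{eq:margin}, we get
\begin{equation}\label{eq:exp}
\A e^{\gamma V_j}\le-\beta L_{v_j}e^{\gamma V_j}\qquad\text{for large }x\in R_j .
\end{equation}
It suffices to find $W$ that satisfies Lemma~\ref{lem:FL} and is bounded above and below by positive multiples of $e^{\gamma V}$. Indeed, $\gamma<\rho/J$ and $\theta<1$ are both arbitrary.

Under \textbf{SD} we have $L_v\ge c$ for large $x$. By \eqref{eq:exp}, the function $W=e^{\gamma V}$ works with $M=0$.

Now assume \textbf{ND} and regular kinetics. The loss in \eqref{eq:exp} may vanish, so a correction is needed. First discard any $V_j$ that is constant on $\cS$. This changes $V$ at only finitely many states.

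\emph{Step 1: a bounded number of preparatory reactions.} Let $n_j(x)$ be the least number of reactions leading from $x$ to a state where some reaction that changes $V_j$ is enabled. It is finite, because $\cS$ is irreducible and $V_j$ is not constant. By regularity, a sequence of reactions that can fire from $x$ can also fire from any $x'\ge x$ in $\cS$. Hence $n_j(x')\le n_j(x)$. By Dickson's lemma, every subset of $\N_0^d$ has finitely many minimal elements. Applying this to $\cS$, we find $N$ such that $n_j(x)\le N$ for all $j$ and $x$.

\emph{Step 2: the corrected functions.} Regularity provides $\ell(x)=c_0(1+|x|)^{-\nu}$ and $\Lambda(x)=C_0(1+|x|)^\nu$ such that every positive propensity at $x$ is at least $\ell(x)$ and their sum is at most $\Lambda(x)$. Define
\[
\eta_j=(2+|V_j|)^{-2\nu-1},\qquad g_j=e^{\gamma V_j}\eta_j^{\,n_j+1},\qquad W_j=e^{\gamma V_j}-g_j .
\]
Then $\frac12e^{\gamma V_j}\le W_j\le e^{\gamma V_j}$. For large $x\in R_j$, the value $V_j(x)$ is comparable to $|x|$. Therefore $\Lambda\eta_j/\ell\to0$ as $|x|\to\infty$ in $R_j$. Let $x\in R_j$ be large, and consider two cases.

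Suppose $n_j(x)=0$. Then $G_{v_j}+L_{v_j}>0$, so $L_{v_j}>0$ by \eqref{eq:margin}. Hence $L_{v_j}\ge w_*\ell$, where $w_*$ is the least nonzero value of $|\ip{v_j}{\zeta_k}|$. Since $g_j\ge0$, we have $\A g_j\ge-\Lambda g_j$. With \eqref{eq:exp} this gives
\[
\A W_j\le-(\beta w_*\ell-\Lambda\eta_j)\,e^{\gamma V_j}.
\]

Suppose $n_j(x)=n\ge1$. Then every enabled reaction preserves $V_j$ and $\eta_j$, and at least one of them lowers $n_j$ to $n-1$. Hence
\[
\A W_j=-\A g_j\le-(\ell-\Lambda\eta_j)\,\eta_j^{\,n}e^{\gamma V_j}.
\]

Put $M=\nu+(2\nu+1)N$. In both cases, for some $c>0$,
\begin{equation}\label{eq:in}
\A W_j\le-c(1+|x|)^{-M}e^{\gamma V_j}\qquad\text{for large }x\in R_j.
\end{equation}

\emph{Step 3: summation.} For $x\notin R_j$ we use the crude bound
\[
\A W_j\le\Lambda e^{\gamma J}e^{\gamma V_j}\le\Lambda e^{\gamma J}e^{\gamma(1-\delta)V}.
\]
Let $W=1+\sum_jW_j$. A large $x$ belongs to $R_j$ for any $j$ with $V_j(x)=V(x)$. By \eqref{eq:in},
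\[
\A W\le\bigl(-c(1+|x|)^{-M}+m\Lambda e^{\gamma J}e^{-\gamma\delta a|x|}\bigr)e^{\gamma V}
\le-\tfrac c2(1+|x|)^{-M}e^{\gamma V}
\]
for large $x$. The function $W$ is comparable to $e^{\gamma V}$, and $1+\log W$ is comparable to $1+|x|$. So Lemma~\ref{lem:FL} applies.\qed

\subsection*{Proofs of Theorems~\ref{th:main} and \ref{th:random}}

\emph{Strict drift.} Let $\mathcal O$ be the set of positive vectors $v$ such that
\[
\liminf_{|x|\to\infty,\ x\in\cS}\ \sum_{k:\,\ip{v}{\zeta_k}<0}h_k(x)>0 .
\]
This set does not depend on $\kappa$. It is open, because a small change of $v$ can only add terms to the sum. Every vector satisfying \textbf{SD} lies in $\mathcal O$, since its loss is at least $c$ for large $x$. Conversely, suppose that $v\in\mathcal O$ and $e^\rho G_v\le L_v$ for large $x$, with $\rho>0$. Then $D_v\le-(1-e^{-\rho})L_v$ for large $x$, so $v$ satisfies \textbf{SD} with margin $\rho$.

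If \textbf{SD} holds at $\kappa$, then $\kappa\in U_0(\mathcal O,\cS)$. Unless $\kappa\in\mathcal N(\mathcal O,\cS)$, it follows that \textbf{SD} holds with a margin. Lemma~\ref{lem:iso} and Theorem~\ref{th:margin} now give Theorem~\ref{th:main}(a).

For Theorem~\ref{th:random}, take $U_\rho=U_\rho(\mathcal O\cap\cV_J,\cS)$. By Lemma~\ref{lem:iso}, the event
\[
\kappa\in U_0\setminus\bigcup_{\rho>J\gamma}U_\rho
\]
has probability at most $K\phi J\gamma$. Outside this event, if some vector of $\cV_J$ satisfies \textbf{SD}, then some $v\in\cV_J$ satisfies it with a margin $\rho>J\gamma$. Apply Theorem~\ref{th:margin} and use $|y|\le\ip{v}{y}$.

\medskip
\emph{Non-positive drift.} The regions $R_j$ depend on the vectors, so we first reduce to countably many fixed regions. Take $m\ge1$, vectors $q_1,\dots,q_m\in\mathbb Q^d$, and rational numbers $\delta\in(0,1)$ and $\epsilon>0$. Put $Q(x)=\max_j\ip{q_j}{x}$ and
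\[
R_j'=\{x\in\cS:\ip{q_j}{x}\ge(1-\delta/2)Q(x)\},\qquad
\mathcal B_j=\{u:\|u-q_j\|_\infty\le\epsilon\}.
\]
Let $\mathcal E$ be the union of $\mathcal N(\mathcal O,\cS)$ and all the sets $\mathcal N(\mathcal B_j,R'_j)$ obtained in this way. It is a countable union of null sets.

Suppose that $\kappa\notin\mathcal E$ and that \textbf{ND} holds with data $v_j,a,\delta$. Decreasing $\delta$ preserves the condition, so we may take $\delta$ rational. Choose a rational $\epsilon\in(0,a\delta/16]$ and rational vectors $q_j$ with $v_j\in\mathcal B_j$. Then $|Q-V|\le\epsilon|x|$, and $Q\ge a|x|/2$ for large $x$. For large $x\in R_j'$,
\[
\ip{v_j}{x}\ge(1-\delta/2)V-2\epsilon|x|\ge(1-\delta)V .
\]
So $D_{v_j}(x)\le0$ at these states, which means $\kappa\in U_0(\mathcal B_j,R_j')$. Since $\kappa\notin\mathcal E$, there are vectors $u_j\in\mathcal B_j$ and a common $\rho>0$ such that $e^\rho G_{u_j}\le L_{u_j}$ for large $x\in R_j'$.

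Let $V'(x)=\max_j\ip{u_j}{x}$. Then $|V'-Q|\le\epsilon|x|$, and $V'\ge a|x|/2$ for large $x$. If $x$ is large and $\ip{u_j}{x}\ge(1-\delta/4)V'(x)$, then
\[
\ip{q_j}{x}\ge(1-\delta/4)Q-2\epsilon|x|\ge(1-\delta/2)Q,
\]
so $x\in R_j'$. Thus the data $u_j$, $a/2$, $\delta/4$ satisfy \textbf{ND} with margin $\rho$. Theorem~\ref{th:margin} gives Theorem~\ref{th:main}(b).\qed

\subsection*{Proof of Proposition~\ref{pr:DD}}

Choose $s$ with $\max(r,1)<s<r_{\max}$, and put $V=\ip{v}{x}$. For bounded $w$, Taylor's formula gives
\[
(V+w)^s-V^s=sV^{s-1}w+\tfrac12s(s-1)(1+o(1))V^{s-2}w^2
\]
as $V\to\infty$. By \textbf{DD1} and \textbf{DD2},
\[
\A V^s\le s\bigl(-c_2+\tfrac12(s-1)c_5+o(1)\bigr)V^s .
\]
The limit of the bracket is negative. Apply Lemma~\ref{lem:FL} with $W=1+V^s$, $M=0$ and $\theta=r/s$.\qed

\subsection*{Proof of Proposition~\ref{pr:LP}}

(a) Write $e^\rho G_v-L_v=\sum_ya_y^\rho x^{\underline y}$, where
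\[
a^\rho_y=\sum_{k:\,y_k=y}\kappa_k\bigl(e^\rho\ip{v}{\zeta_k}^+-\ip{v}{\zeta_k}^-\bigr).
\]
For an accepted maximizer and $y\in\cY$, either $a_y(v)<0$ or $a_y^\rho=0$ for all $\rho$. So for small $\rho>0$ we have $a^\rho_y\le0$ on $\cY$ and $a^\rho_{n_ie_i}<0$ for all $i$. It follows that $e^\rho G_v-L_v\le\sum_iP_i(x_i)$, where $P_i$ is a polynomial of degree $n_i$ with negative leading coefficient. This bound tends to $-\infty$ as $|x|\to\infty$. Hence \textbf{SD} holds with margin $\rho$.

(b) Let $F(\kappa)$ be the set of $v$ that are feasible with $z=0$. It is closed under addition and under multiplication by scalars $\ge1$. Let $\cY_1(\kappa)$ be the set of $y\in\cY$ such that $a_y(v)<0$ for some $v\in F(\kappa)$. If the program is feasible, adding and scaling gives a feasible point with $z=1$ on $\cY_1$. Outside $\cY_1$, the constraints force $z_y=0$ and $a_y(v)=0$. So in every maximizer, $z$ is the indicator of $\cY_1$.

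Suppose a maximizer is not accepted. Then for some $y\in\cY\setminus\cY_1$, the sum $a_y(v)=0$ has a nonzero term, and hence a positive term. Thus $\kappa$ belongs to one of the sets
\[
B_k=\{\kappa:\ y_k\in\cY\setminus\cY_1(\kappa),\ \text{ and }\ \ip{v}{\zeta_k}>0\text{ for some }v\in F(\kappa)\}.
\]
Take a point of $B_k$ with such a vector $v$, and lower only $\kappa_k$. Then $v$ stays feasible and $a_{y_k}(v)$ becomes negative, so the new point is not in $B_k$. Therefore $B_k$ meets each line in direction $k$ at most once. It is semialgebraic by the Tarski--Seidenberg theorem, hence measurable. By Fubini's theorem it is null.\qed

\subsection*{Proof of Result~\ref{res:tuned}}

(a) Write the state as $(s,e)$. The drift of $s+e$ is $2-s-e$, so \textbf{DD1} holds and the chain is ergodic. Suppose that $\pi(s^r)<\infty$ for some $r>1$. Choose an integer $n$ such that
\[
b:=n(n-1)r(r-1)-r-n-1>0 .
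\]
At $(s,n)$, the generator applied to $s^r1_{\{e=n\}}$ equals $(b+o(1))s^r$. Choose an integer $s_0$ such that this is positive for $s>s_0$, and put
\[
f=(s^r-s_0^r)^+1_{\{e=n\}}.
\]
At $(s,n)$ with $s>s_0$, this truncation leaves the increments in $s$ unchanged and reduces the loss from jumps in $e$. So $\A f>0$ there. At all other states $f=0$, so $\A f\ge0$.

Let $\chi$ be smooth, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. The function $f_N=\chi(s/N)f$ has finite support, so $\pi(\A f_N)=0$. Uniformly in $N$, its first and second differences in $s$ are $O((1+s)^{r-1})$ and $O((1+s)^{r-2})$. The two fast reactions have equal propensities, so they contribute only a second difference. Also $\A f_N=0$ unless $|e-n|\le1$. Hence $|\A f_N|\le C(1+s)^r$. Dominated convergence gives $\pi(\A f)=0$, a contradiction.

(b) The assertions about margins and about \textbf{DD}, with $c_2=\kappa_2$ and $c_5=2\kappa_3$, are read off from the propensities. Detailed balance gives
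\[
\frac{\pi(x+1)}{\pi(x)}=\frac{\kappa_1+\kappa_3x(x-1)}{(x+1)(\kappa_2+\kappa_4x)}\longrightarrow\frac{\kappa_3}{\kappa_4},
\]
which proves the claim about exponential moments. If $\kappa_3=\kappa_4$, the ratio is $1-(1+r_{\max})/x+O(x^{-2})$. So $\pi(x)$ is comparable to $x^{-1-r_{\max}}$ for large $x$.\qed

\subsection*{Proof of Result~\ref{res:coin}}

Write the state as $(s,u)$, where $s$ counts $\Sp S$ and $u$ is one of the nine configurations of the other two molecules. Let $\kappa_H,\kappa_T$ be the rate constants of the two tosses, and put $\omega=\kappa_H/(\kappa_H+\kappa_T)$. Let $\kappa_+,\kappa_-$ be those of $\emptyset\to\Sp S$ and $\Sp S\to\emptyset$. Define $\varphi(u)$ by the table
\[
\begin{array}{c|ccc}
&\Sp C&\Sp H&\Sp T\\\hline
\Sp P_0&0&1-\omega&-\omega\\
\Sp P_H&1-\omega&0&1\\
\Sp P_T&-\omega&-1&0
\end{array}
\]
and put $W=|x|+\varphi(u)=s+2+\varphi(u)$.

Each of the eight displayed reactions has propensity $\kappa_ks(s-1)$ in the configurations that allow it. A configuration without $\Sp C$ allows exactly one of them, and that reaction preserves $W$ and restores $\Sp C$. A configuration with $\Sp C$ allows only the two tosses. They change $W$ by nonzero amounts $d_H,d_T$ with $\kappa_Hd_H+\kappa_Td_T=0$. Hence
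\[
\A W=\kappa_+-\kappa_-s .
\]
This proves the drift inequality and ergodicity.

For each configuration $u'$, consider the function $s+2+\varphi(u')-3\operatorname{dist}(u,u')$, where $\operatorname{dist}(u,u')\in\{0,1,2\}$ counts the molecules that differ. It agrees on $\cS$ with a linear form, because the constant $1$ does. It equals $W$ when $u=u'$ and is strictly smaller otherwise. So $W$ is the maximum of these nine forms, and the maximizing form has drift at most $\A W$. This is \textbf{ND} with $\delta=0$.

For the tail, take $A>0$ and an integer $r\ge4$, and put
\[
f=W^r-ArW^{r-2}1_{\{\Sp C\text{ absent}\}}.
\]
As $s\to\infty$,
\[
\frac{\A f}{rs^r}\longrightarrow
\begin{cases}
A\kappa_k-\kappa_-,&\Sp C\text{ absent},\\[2pt]
\frac{r-1}2(\kappa_Hd_H^2+\kappa_Td_T^2)-A(\kappa_H+\kappa_T)-\kappa_-,&\Sp C\text{ present},
\end{cases}
\]
where $k$ is the reaction allowed by $u$. Choose first $A$ and then $r$ so that all nine limits are positive. Then $f\ge0$ and $\A f\ge0$ whenever $s\ge s_0$, for some $s_0$.

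Pick a state $x_1$ with $s>s_0$ at which $f$ exceeds $\max_uf(s_0,u)$. The coordinate $s$ moves by unit steps, and $f=O(n^r)$ at level $s=n$. By optional stopping, for large $n$ the chain started at $x_1$ reaches level $n$ before level $s_0$ with probability at least $cn^{-r}$.

An excursion from a fixed state at level $s_0$ visits $x_1$ with positive probability. A visit to level $n$ lasts a mean time of at least $c'n^{-2}$. Since $\pi$ is proportional to the mean occupation time during an excursion, $\pi(s=n)\ge c''n^{-r-2}$. Hence $\pi(s^{r+1})=\infty$.\qed

\subsection*{Proof of Result~\ref{res:rates}}

(a) Take $v=(1,1,1,1)$. Gain and loss vanish unless $\Sp P_2$ is present. In that case the gain is constant and the loss is proportional to the number $s$ of molecules of $\Sp S$. So \textbf{ND} holds with a margin.

Start from $\Sp P_0$ with $s=n$. The number of visits to $\Sp P_0$ before $\Sp P_2$ appears is geometric, with success probability $O(1/n)$. The total duration of these visits is therefore exponentially distributed with rate $O(1/n)$. Each such starting state is visited with positive probability during an excursion from a fixed state containing $\Sp P_2$. So the length of that excursion has no exponential moment. In an exponentially ergodic irreducible chain, return times do have an exponential moment \cite[Section 6.6]{Anderson}. Hence \textbf{LT}$(1)$ fails.

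(b) Let $K=2n$ and $\cS=\N_0$, with $n$ birth reactions and $n$ death reactions. Assign the pairs $(i,j)\in\{1,\dots,n\}^2$ cyclically to the blocks $[l!,(l+1)!)$, $l\ge1$. On a block of type $(i,j)$, let $h=1$ for birth $i$ and death $j$, and $h=0$ for all other reactions. At $0$ enable only the first birth reaction. Let the logarithms of the birth constants be uniform on $[-1,0]$ and those of the death constants be uniform on $[0,1]$, all independently.

Let $g$ be the smallest logarithmic death constant minus the largest logarithmic birth constant. Almost surely $g>0$, so \textbf{SD} holds with $v=1$. By detailed balance, $x^{-1}\log\pi(x)\to-g$ along the right ends of the blocks whose type attains $g$. Thus $\pi(e^{4x/K})=\infty$ whenever $g<2/n$. This event has probability at least
\[
\bigl(1-(1-1/n)^n\bigr)^2\ge(1-e^{-1})^2>\tfrac13 .
\]
This completes the proof.\qed

\end{document}
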